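# Radial Limits and Variation Along Lines of Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract** The faces of the values of a maximal monotone operator are limits of nearby values, provided that the direction of approach may move. We study what happens when the direction is fixed. In the plane, for almost every direction, the operator has a radial limit at *every* interior point of its domain, and this limit is an extreme point of the value there. The main tool is a jump inequality. It shows that a bounded monotone operator on the plane has, in almost every direction, finite $p$-variation on every line for all $p>2$. This fails for $p=2$. In $\mathbb R^n$, $n\ge3$, the exceptional lines in almost every direction form a set of Hausdorff dimension at most $n-2$, and the subdifferential of a convex function attains this bound.

**Keywords** Maximal monotone operators · Faces · Radial limits · $p$-variation

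**Mathematics Subject Classification** 47H05 · 26B25 · 26A45 · 28A78

## 1 Introduction

Let $A$ be a maximal monotone operator on a Hilbert space, let $x\in\operatorname{dom}A$, and let $A(x;v)$ be the face of $Ax$ exposed by a vector $v\ne0$. Hantoute and Nguyen [6, Theorem 3.2] proved that

$$A(x;v)=\operatorname*{Limsup}_{w\to v,\ t\downarrow0}A(x+tw).\tag{1.1}$$

Related formulas in Banach spaces are given in [10, 12]. By [6, Example 3.2], one cannot take $w=v$ in (1.1), because the ray $x+tv$ may miss the domain. That obstruction disappears at interior points. We ask whether $A(x+tv)$ then converges as $t\downarrow0$, how much it can oscillate, and which point of the face it selects.

Two partial answers are classical in $\mathbb R^n$. First, for a fixed interior point $x$, the face $A(x;v)$ is a singleton for almost every $v$, and then the limit exists. However, the exceptional directions depend on $x$ and may together fill the sphere. For the subdifferential of the distance to a disc, every direction exposes a segment at some point of the circle. Second, $A$ is locally of bounded variation in the interior of its domain (Alberti and Ambrosio [1]), so one-sided limits exist along almost every line of a given direction. This leaves out a null set of lines, which may contain all those tangent to the set where $A$ is multivalued. Results for every line are known under additional hypotheses. Kovalev and Onninen [7] obtained finite $p$-variation on all segments, for $p>1$, for a class of monotone quasiconformal mappings.

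We show that, with no additional hypothesis, discarding a null set of directions reduces the dimension bound for the exceptional lines from $n-1$ to $n-2$. The basic estimate (Theorem 3.1) concerns a monotone operator on $\mathbb R^2$ with closed graph and values bounded by $R$. If $N_\varepsilon(A;x,v)$ counts its jumps of size $\varepsilon$ along the line $x+\mathbb Rv$, then

$$\int_{S^1}\sup_{x\in\mathbb R^2}N_\varepsilon(A;x,v)\,dv\le C\,\frac{R^2}{\varepsilon^2}.\tag{1.2}$$

Call a line *exceptional* for a maximal monotone operator if some bounded truncation of the operator has infinite $p$-variation on it for some $p>2$. Along any other line, radial limits exist at all interior points of the domain. We prove the following.

- In $\mathbb R^2$, almost every direction has no exceptional line, and the radial limits in that direction are extreme points (Theorem 3.2). Thus a moving direction recovers the whole face, whereas a typical fixed direction selects one of its endpoints.
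- In $\mathbb R^n$, $n\ge3$, the exceptional lines of almost every direction form a set of dimension at most $n-2$. Moreover, almost no line through a given point is exceptional (Theorem 3.3).
- For $n\ge3$ there is a convex function whose subdifferential, in *every* direction, lacks radial limits on a family of lines of dimension at least $n-2$ (Theorem 4.1).
- There is a $C^1$ convex function on $\mathbb R^2$ whose gradient has infinite $2$-variation on every segment issuing from the origin (Theorem 4.2).

Inequality (1.2) and the threshold $p=2$ parallel the variational and jump inequalities of Lépingle [8] and Bourgain [3], and the passage from jumps to variation is standard in that theory. The Ewald–Larman–Rogers theorem [5] is an earlier statement in convexity that holds at every point for almost every direction. Our separation lemma (Lemma 3.1) is a quantitative relative of the theorems of Zajíček [14] and Veselý [13], who cover the points of multivaluedness by hypersurfaces with finite convexity properties. Here we need to separate two whole regions, rather than cover their intersection.

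Section 2 collects the tools. The positive results are proved in Sect. 3, and their sharpness is the subject of Sect. 4.

## 2 Notations and Preliminary Results

We write $\mathrm B_R$ for the closed ball of radius $R$ centered at $0$, $S^{n-1}$ for the unit sphere, $P_\Pi$ for the orthogonal projection onto a subspace $\Pi$, and $\dim_H$ for Hausdorff dimension. Families of lines parallel to $v$ are identified with subsets of $v^\perp$.

An operator $A:\mathbb R^n\rightrightarrows\mathbb R^n$ is *monotone* if $\langle\xi-\xi',x-x'\rangle\ge0$ whenever $\xi\in Ax$ and $\xi'\in Ax'$. It is *maximal monotone* if it has no proper monotone extension. In that case it has closed graph and convex values, and it is locally bounded on $\operatorname{int}(\operatorname{dom}A)$; see [11, Chapter 12]. We put

$$A_Rx:=Ax\cap\mathrm B_R,\qquad A(x;v):=\Big\{\xi\in Ax:\langle\xi,v\rangle=\sup_{\xi'\in Ax}\langle\xi',v\rangle\Big\}.$$

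The symbol Limsup denotes the set of all cluster points of selections. If $A$ is maximal monotone and $x\in\operatorname{int}(\operatorname{dom}A)$, then $\operatorname{Limsup}_{t\downarrow0}A(x+tv)$ is a nonempty subset of $A(x;v)$, by local boundedness and (1.1). When it is a singleton, every selection converges to its element, which we call the *radial limit* of $A$ at $x$ in the direction $v$.

We use two known results.

**(DF)** (Debrunner and Flor [4]) Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $G\subset\mathbb R^n\times C$ be monotone. For each $z\in\mathbb R^n$ there is $\zeta\in C$ such that $G\cup\{(z,\zeta)\}$ is monotone.

**(M)** (Frostman's lemma and the projection theorem [9, Chapters 8 and 9]) Let $d\ge2$. Every Borel set $E\subset\mathbb R^d$ with $\dim_HE>d-1$ carries a probability measure whose projection onto $u^\perp$ is absolutely continuous for almost every $u\in S^{d-1}$.

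For a Lipschitz function $g:\mathbb R\to\mathbb R$, set

$$K(g):=\sup\sum_i|m_{i+1}-m_i|,$$

where the $m_i$ are the slopes of the consecutive chords of a polygonal line inscribed in the graph. The functional $K$ is lower semicontinuous under pointwise convergence. If $K(g)<\infty$, then $g$ has one-sided derivatives everywhere, and $K(g)$ is the total variation of $g'_+$.

**Lemma 2.1** *Let $g$ be Lipschitz with $K(g)<\infty$. There is a measurable function $\nu_g:\mathbb R\to[0,\infty]$ with $\int\nu_g\le K(g)$ such that every line of slope $\theta$ meets the graph of $g$ in at most $\nu_g(\theta)+1$ points.*

*Proof* Let $\nu_g(\theta)$ be the number of points $s$ at which $\theta$ lies between $g'_-(s)$ and $g'_+(s)$. Banach's indicatrix theorem [2] says that the total variation of a continuous function equals the integral of the number of its preimages. Applied to $g'_+$ with its jumps filled in, it gives $\int\nu_g=K(g)$. Strictly between two intersection points, $g(s)-\theta s$ has a local extremum, and such a point is counted by $\nu_g(\theta)$. □

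## 3 Variation Along Lines and Radial Limits

**Definition 3.1** Let $F$ be a multifunction between Euclidean spaces and let $v\ne0$. A *chain* of $F$ on the line $x+\mathbb Rv$ is a finite sequence $\xi^k\in F(x+t_kv)$ with $t_0<\dots<t_m$. Taking suprema over all chains, with value $0$ if there are none, we put

$$V_p(F;x,v):=\sup\Big(\sum_k\|\xi^k-\xi^{k-1}\|^p\Big)^{1/p},\qquad N_\varepsilon(F;x,v):=\sup\#\{k:\|\xi^k-\xi^{k-1}\|\ge\varepsilon\}.$$

For a maximal monotone operator $A$, the set of *exceptional lines* of direction $v$ is

$$E_v:=\{x\in v^\perp:V_p(A_R;x,v)=\infty\text{ for some }R>0\text{ and some }p>2\}.$$

*Remark 3.1*

(i) Since $V_p$ is nonincreasing in $p$, integers $R$ and rationals $p$ suffice in the definition of $E_v$.

(ii) If $F$ has closed graph, the sets of $(x,v)$ where $V_p>M$ or $N_\varepsilon>M$ are countable unions of projections of $\sigma$-compact sets, hence are $\sigma$-compact. The same argument shows that all the suprema integrated below are Borel functions, and that $E_v$ is a Borel set.

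(iii) If a line of direction $v$ is not exceptional, then $A$ has a radial limit in the direction $v$ at each of its points lying in $\operatorname{int}(\operatorname{dom}A)$. Indeed, two distinct cluster points would give bounded chains with arbitrarily many steps larger than a fixed positive number.

The next lemma contains the geometric part of the argument.

**Lemma 3.1** *Let $A:\mathbb R^2\rightrightarrows\mathbb R^2$ be monotone with values in $\mathrm B_R$. Let $c<d$ be such that the sets*

$$U^+:=\{x:\xi_2>d\text{ for some }\xi\in Ax\},\qquad U^-:=\{x:\xi_2<c\text{ for some }\xi\in Ax\}$$

*are nonempty. Then there is a Lipschitz function $g:\mathbb R\to\mathbb R$ such that*

$$x_2\ge g(x_1)\ \text{ on }U^+,\qquad x_2\le g(x_1)\ \text{ on }U^-,\qquad K(g)\le\frac{4R}{d-c}.$$

*Proof* We first treat a finite nonempty set $G\subset\operatorname{Gr}A$, whose elements we write as $((s,y),(a,b))$. Let $s_1<\dots<s_N$ be the abscissas that occur.

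Exchanging $y$ and $b$ does not change the expression $\Delta s\,\Delta a+\Delta y\,\Delta b$. So the pairs $((s,b),(a,y))$ form a monotone set with values in some rectangle $[-R,R]\times[-Y,Y]$. By repeated use of (DF), we adjoin to it pairs

$$((s_i,d),(a_i^+,y_i^+)),\qquad((s_i,c),(a_i^-,y_i^-)),\qquad|a_i^\pm|\le R.$$

Monotonicity shows that $y_i^-\le y_i^+$ and that both sequences $(a_i^+)$ and $(a_i^-)$ are nondecreasing. It also shows that an element of $G$ with $s=s_i$ satisfies $y\ge y_i^+$ if $b>d$, and $y\le y_i^-$ if $b<c$. Finally, for $i<j$ and each sign $\sigma$, it gives

$$\sigma\,(d-c)\,\frac{y_j^{-\sigma}-y_i^{\sigma}}{s_j-s_i}\le a_j^{-\sigma}-a_i^{\sigma}.\tag{3.1}$$

We now use the classical taut string. Consider the continuous piecewise affine functions with nodes $s_i$ that are constant on the two outer half-lines and satisfy $y_i^-\le g(s_i)\le y_i^+$. Let $g$ minimize $\int(g')^2$ among them. Then $g$ has the required separation property for $G$.

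Give a corner of $g$ the sign $+$ if the slope increases there, and the sign $-$ if it decreases. The derivative of $\int(g')^2$ with respect to $g(s_i)$ is $2(g'_-(s_i)-g'_+(s_i))$. Hence $g(s_i)=y_i^\sigma$ at each corner of sign $\sigma$.

If there are no corners, then $K(g)=0$. Otherwise, group the corners into maximal runs of equal sign, with alternating signs $\sigma_1,\dots,\sigma_r$. For $1\le k<r$, let $s_{i_k}$ be the last corner of the $k$th run, let $s_{j_k}$ be the first corner of the next run, and let $m_k$ be the slope between them. Put $m_0=m_r=0$. By (3.1),

$$K(g)=\sum_{k=1}^r\sigma_k(m_k-m_{k-1})=2\sum_{k=1}^{r-1}\sigma_km_k\le\frac2{d-c}\sum_{k=1}^{r-1}\big(a_{j_k}^{\sigma_{k+1}}-a_{i_k}^{\sigma_k}\big).$$

For $k<r-1$ we have $j_k\le i_{k+1}$, so $a_{j_k}^{\sigma_{k+1}}\le a_{i_{k+1}}^{\sigma_{k+1}}$. The last sum therefore telescopes to at most $2R$, and $K(g)\le4R/(d-c)$. The Lipschitz constant of $g$ obeys the same bound, because $g'$ vanishes near infinity.

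For the general case, fix a point of $U^+$ and a point of $U^-$. The functions that obey these two bounds and the required inequalities at these two points form a compact set for locally uniform convergence. Each further point of $U^\pm$ imposes a closed condition, and we have shown that any finite number of these conditions can be met. Hence all of them can. □

**Theorem 3.1** *Let $A:\mathbb R^2\rightrightarrows\mathbb R^2$ be monotone, with closed graph and values in $\mathrm B_R$. Then, for all $\varepsilon>0$ and $p>2$,*

$$\int_{S^1}\sup_xN_\varepsilon(A;x,v)\,dv\le C\frac{R^2}{\varepsilon^2},\qquad\int_{S^1}\sup_xV_p(A;x,v)^p\,dv\le C_pR^p,$$

*where $C$ is absolute and $C_p$ depends only on $p$.*

*Proof* We may assume $\varepsilon\le2R$. By symmetry, it suffices to integrate over the directions $v=(1,\theta)$, $|\theta|\le1$, with respect to $d\theta$.

Put $\delta:=\varepsilon/9$. Let $J$ be the set of integers $j$ for which Lemma 3.1 applies with $c=j\delta$ and $d=(j+1)\delta$, and let $g_j$ be the resulting function. Then $\#J\le2R/\delta$ and $K(g_j)\le4R/\delta$.

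Take a chain on any line of direction $v$. Each of its increments $\Delta\xi$ satisfies

$$\langle\Delta\xi,v\rangle\ge0,\qquad\|\Delta\xi\|\le\langle\Delta\xi,v\rangle+2|\Delta\xi_2|.$$

The numbers $\langle\Delta\xi,v\rangle$ have sum at most $2\sqrt2R$, so at most $9R/\varepsilon$ of them exceed $\varepsilon/3$.

Any other step with $\|\Delta\xi\|\ge\varepsilon$ has $|\Delta\xi_2|\ge3\delta$. For some $j\in J$, the second component is then larger than $(j+1)\delta$ at one end of the step and smaller than $j\delta$ at the other. So the corresponding closed segment of the line meets the graph of $g_j$. A point belongs to at most two of these segments. By Lemma 2.1,

$$\sup_xN_\varepsilon(A;x,v)\le\frac{9R}\varepsilon+2\sum_{j\in J}\big(\nu_{g_j}(\theta)+1\big).$$

The integral of the right-hand side over $[-1,1]$ is at most

$$\frac{18R}\varepsilon+\frac{4R}\delta\Big(\frac{4R}\delta+2\Big),$$

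which proves the first inequality.

For the second, put $\varepsilon_j:=2^{-j}R$. Sorting the steps of a chain by size gives

$$V_p^p\le\sum_{j\ge0}(2\varepsilon_j)^pN_{\varepsilon_j}.\tag{3.2}$$

Hence the second integral is at most $C(2R)^p\sum_j2^{-j(p-2)}$. □

We can now answer the question of the introduction in the plane.

**Theorem 3.2** *Let $A$ be maximal monotone on $\mathbb R^2$. For almost every $v\in S^1$ we have $E_v=\emptyset$ and, for every $x\in\operatorname{int}(\operatorname{dom}A)$,*

$$\operatorname*{Limsup}_{t\downarrow0}A(x+tv)=\{\xi\},$$

*where $\xi\in A(x;v)$ is an extreme point of $Ax$.*

*Proof* Theorem 3.1, applied to the operators $A_R$, and Remark 3.1 give everything except extremality.

Choose a function as in Lemma 3.1 for each $A_R$, $R\in\mathbb N$, and each pair of rationals $c<d$ to which the lemma applies. Call this countable family $\mathcal G$. Let $D$ be the set of points $(s,g(s))$, where $g,\tilde g\in\mathcal G$ and $s$ is an endpoint of a component of the open set $\{g<\tilde g\}$. Then $D$ is countable.

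Only countably many directions expose a nondegenerate segment of a compact convex subset of the plane. So almost every $v$ has the following properties:

- $E_v=\emptyset$ and $v_1\ne0$;
- $\nu_g(v_2/v_1)<\infty$ for every $g\in\mathcal G$;
- $A(x;v)$ is a singleton for every $x\in D\cap\operatorname{int}(\operatorname{dom}A)$.

Fix such a $v$, and suppose that the radial limit $\xi$ at some $x$ is not extreme. Then $A(x;v)$ is a nondegenerate segment orthogonal to $v$, with $\xi$ in its relative interior. Since $v_1\ne0$, we can choose rationals

$$c<d<\xi_2<\tilde c<\tilde d$$

in the interior of the range of the second coordinate on this segment. Let $R\in\mathbb N$ bound $A$ near $x$, and let $g,\tilde g\in\mathcal G$ correspond to $(R,c,d)$ and $(R,\tilde c,\tilde d)$.

For both pairs of levels, $x$ belongs to $U^+\cap U^-$. Hence $g(x_1)=x_2=\tilde g(x_1)$. For small $t>0$, the second components of the elements of $A(x+tv)$ lie in $(d,\tilde c)$, so

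$$g(x_1+tv_1)\le x_2+tv_2\le\tilde g(x_1+tv_1).$$

By Lemma 2.1, the line meets the graph of $g$ only finitely often. The first inequality is therefore strict for small $t>0$. It follows that $x\in D$, contradicting the third property of $v$. □

In higher dimensions we apply Theorem 3.1 to plane sections.

**Theorem 3.3** *Let $A$ be maximal monotone on $\mathbb R^n$, $n\ge3$.*

(i) *For every $x\in\mathbb R^n$, the line $x+\mathbb Rv$ is not exceptional for almost every $v\in S^{n-1}$.*

(ii) *For almost every $v\in S^{n-1}$, we have $\dim_HE_v\le n-2$.*

*Proof* For an orthonormal pair $(v,u)$ and $z\in\mathbb R^n$, put

$$W_{R,p}(v,u,z):=\sup_{s\in\mathbb R}V_p\big(\langle A_R(\cdot),u\rangle;z+su,v\big)^p.$$

Let $\Pi$ be the span of $v$ and $u$. The operator $y\mapsto P_\Pi A_R(z+y)$ on $\Pi$ is monotone, has closed graph, and is bounded by $R$. The invariant probability measure on orthonormal pairs is preserved when each pair is rotated within its own plane. Averaging first over these rotations, we obtain from Theorem 3.1

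$$\int W_{R,p}(v,u,z)\,d(v,u)\le C_pR^p\qquad\text{for every }z.\tag{3.3}$$

Define $E_{v,u}\subset v^\perp$ in the same way as $E_v$, with $\langle A_R(\cdot),u\rangle$ in place of $A_R$. The component of $A_R$ along $v$ is bounded and monotone on each line of direction $v$. Therefore

$$E_v=E_{v,u_1}\cup\dots\cup E_{v,u_{n-1}}\tag{3.4}$$

for every basis $u_1,\dots,u_{n-1}$ of $v^\perp$ consisting of unit vectors. Any set of full measure in the unit sphere of $v^\perp$ contains such a basis. So (i) follows from (3.3) with $z=x$, from (3.4) and from Remark 3.1(i).

To prove (ii), note that $W_{R,p}(v,u,\cdot)$ is invariant under translations along $\Pi$. By (3.3) and Fubini's theorem, almost every $v$ has the following property: for almost every unit vector $u\in v^\perp$, the projection of $E_{v,u}$ onto $\{v,u\}^\perp$ is Lebesgue null.

Fix such a $v$ and suppose that $\dim_HE_v>n-2$. Let $\mu$ be the probability measure on $E_v$ given by (M) in the space $v^\perp$. Then $\mu(E_{v,u})=0$ for almost every $u$. By (3.4), $\mu(E_v)=0$, a contradiction. □

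## 4 Sharpness of the Results

All the examples in this section are subdifferentials of finite convex functions. We begin with the size of the exceptional sets.

**Lemma 4.1** *There are a function $g\in C^1(\mathbb R)$, with $g'$ absolutely continuous and $g''\in L^1$, and a set $Z\subset[0,1]$ with $\dim_HZ=1$, such that for every $s\in Z$*

$$g(s)=0,\qquad\limsup_{t\downarrow0}\frac{g(s+t)}{t^2}=+\infty,\qquad\liminf_{t\downarrow0}\frac{g(s+t)}{t^2}=-\infty.$$

*Proof* Consider the symmetric Cantor set whose $k$th generation consists of $2^k$ intervals of length $l_k:=2^{-k}(k+1)^{-5}$. For every $\alpha<1$, its natural measure gives mass $O(r^\alpha)$ to intervals of length $r$. So it has dimension one. The $2^{k-1}$ gaps created at step $k$ have length $d_k=l_{k-1}-2l_k$, and

$$\frac{l_{k-1}}{k+1}\le d_k\le l_{k-1}.$$

Fix $\zeta\in C_c^\infty(0,1)$ taking both values $1$ and $-1$. On each gap $(a,a+d_k)$ put

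$$g(s):=k^3d_k^2\,\zeta\Big(\frac{s-a}{d_k}\Big),$$

and put $g:=0$ elsewhere. Since $\sum_kk^32^{k-1}d_k\le\sum_kk^{-2}$, this sum of bumps converges in $W^{2,1}$, and $g$ has the stated regularity.

Let $Z$ consist of the points of the Cantor set that lie in the left subinterval at infinitely many steps. Only countably many points are omitted. If $s\in Z$ and $k$ is such a step, then $(s,s+l_{k-1})$ contains a gap of length $d_k$. In that gap, $g(s+t)/t^2$ takes values of both signs with modulus at least $k^3/(k+1)^2$. □

**Theorem 4.1** (i) *For each $n\ge3$ there is a convex function $f:\mathbb R^n\to\mathbb R$ with the following property. For every $v\in S^{n-1}$, the lines parallel to $v$ that contain a point where $\partial f$ has no radial limit in the direction $v$ form a set of Hausdorff dimension at least $n-2$.*

(ii) *There is a convex function $f:\mathbb R^2\to\mathbb R$ such that the directions in which $\partial f$ lacks a radial limit at some point form a set of Hausdorff dimension one.*

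*Proof* Let $g$ and $Z$ be as in Lemma 4.1, and let $G$ be a $C^1$ convex function with $G''=|g''|$.

We use the following observation. Suppose that $f=|h|+P$ near $x$, with $h,P\in C^1$ and $\nabla h(x)\ne0$. If $h(x+tv)$ takes both signs for arbitrarily small $t>0$, then $\partial f(x+tv)$ has the two distinct cluster points $\nabla P(x)\pm\nabla h(x)$.

For (ii), take

$$h(x):=x_2-\tfrac12x_1^2-g(x_1),\qquad P(x):=G(x_1)+\tfrac12x_1^2.$$

Both functions $P\pm h$ are convex, hence so is $f:=P+|h|$. If $s\in Z$, $x=(s,s^2/2)$ and $v=(1,s)$, then $h(x+tv)=-t^2/2-g(s+t)$, and the observation applies.

For (i), take

$$h(x):=x_2-x_1x_3-g(x_1).$$

Let $\Omega$ be the open set of directions of the vectors $v=(1,\theta,c,w)$ with $|\theta|<1$, $1<c<2$ and $w\in\mathbb R^{n-3}$. For such a $v$, consider the points

$$x=\big(s,\ s(\theta-cs),\ \theta-cs,\ y\big),\qquad s\in Z,\quad y\in[0,1]^{n-3}.\tag{4.1}$$

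They lie in $[-3,3]^n$, and direct substitution gives

$$h(x+tv)=-ct^2-g(s+t),$$

which takes both signs for arbitrarily small $t>0$. The line through $x$ meets the hyperplane $\{x_1=0\}$ at

$$x-sv=(0,\ -cs^2,\ \theta-2cs,\ y-sw).$$

This is a bi-Lipschitz function of $(s,y)$, so these lines form a set of dimension $n-2$.

Choose $\chi\in C_c^\infty(\mathbb R^n)$ with $0\le\chi\le1$ and $\chi=1$ near $[-3,3]^n$. The distributional Hessian of $\chi h$ is $-\chi\,g''(x_1)\,e_1\otimes e_1$ plus a bounded matrix field. Hence, for $P(x):=G(x_1)+C\|x\|^2$ with $C$ large, both functions $P\pm\chi h$ are convex. The convex function $f_0:=P+|\chi h|$ has the required property for all directions in $\Omega$, and it is $C^1$ outside the support of $\chi$.

Finitely many rotations of $\Omega$ cover the sphere. Take the corresponding rotated copies of $f_0$, translate them so that the supports of their cutoffs are disjoint, and let $f$ be their sum. Near the points (4.1) of one copy, all the other copies are $C^1$, so the observation still applies. □

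We turn to the exponent $2$. The construction starts from a convex polygonal graph whose edges rise with fixed slopes. Splitting each edge in two, with a rapidly oscillating new vertex, adds a fixed amount of quadratic variation and hardly disturbs the old vertices.

**Definition 4.1** A function

$$\psi(b,\tau)=\max_{i\in\mathbb Z}\{\theta_ib+s_i(\tau)\},\qquad(b,\tau)\in\mathbb R\times[0,1],$$

is *admissible* if the following conditions hold.

(a) The $\theta_i$ are strictly increasing, and the $s_i$ are $C^\infty$ with $\dot s_i>0$ on $[0,1]$.

(b) For some $m\ge1$ and all $i$, we have $\theta_{i+m}=\theta_i+1$ and $s_{i+m}=s_i-\theta_i-\frac12$.

(c) The breakpoints $\beta_i:=(s_i-s_{i+1})/(\theta_{i+1}-\theta_i)$ satisfy $\beta_{i-1}<\beta_i$ on $[0,1]$.

For such a function we put

$$Q(\psi):=\sum_{i=1}^m(\theta_{i+1}-\theta_i)\,V_2(\beta_i)^2,$$

where $V_2$ denotes the $2$-variation on $[0,1]$.

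Condition (b) implies that $\beta_{i+m}=\beta_i+1$ and that $\psi-b^2/2$ is $1$-periodic in $b$. By (c), the $i$th affine function is the active one on $[\beta_{i-1},\beta_i]$. In particular, for $\theta_i<\theta<\theta_{i+1}$, the point $\beta_i(\tau)$ is the unique maximizer of $b\mapsto\theta b-\psi(b,\tau)$.

**Lemma 4.2** *For every $M>0$ there is an admissible $\psi$ with $Q(\psi)>M$ and $|\psi-b^2/2|<2$.*

*Proof* Let $\psi$ be admissible. For small $\eta>0$ put

$$l_i:=\beta_i-\beta_{i-1},\qquad\phi_i(\tau):=2\int_0^\tau\frac{\dot s_i}{l_i},\qquad\gamma_i:=\frac{\beta_{i-1}+\beta_i}2+\frac{l_i}4\cos\frac{\phi_i}\eta,$$

and

$$\psi^\eta(b,\tau):=\max_i\{\theta_ib+s_i(\tau)+\eta|b-\gamma_i(\tau)|\}.$$

The new slopes are $\theta_i\pm\eta$, and the new intercepts are $s_i\mp\eta\gamma_i$. Since $\eta|\dot\gamma_i|\le\dot s_i/2+O(\eta)$, condition (a) holds for small $\eta$. Condition (b) holds with $2m$ in place of $m$, because $\gamma_{i+m}=\gamma_i+1$.

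The breakpoint between the slopes $\theta_i-\eta$ and $\theta_i+\eta$ is $\gamma_i$. The breakpoint between $\theta_i+\eta$ and $\theta_{i+1}-\eta$ is

$$\beta_i^\eta=\frac{s_i-s_{i+1}-\eta(\gamma_i+\gamma_{i+1})}{\theta_{i+1}-\theta_i-2\eta}=\beta_i+O(\eta).$$

As $\gamma_i$ stays at distance at least $l_i/4$ from $\beta_{i-1}$ and $\beta_i$, condition (c) holds too. Thus $\psi^\eta$ is admissible, and $0\le\psi^\eta-\psi\le O(\eta)$.

The $2$-variation is lower semicontinuous under uniform convergence. So, as $\eta\downarrow0$, the contribution of the $\beta_i^\eta$ to $Q(\psi^\eta)$ has lower limit at least $Q(\psi)$.

To estimate the contribution of $\gamma_i$, use the times $\tau_k$ defined by $\phi_i(\tau_k)=k\pi\eta$. Their spacing is $O(\eta)$, and

$$|\gamma_i(\tau_{k+1})-\gamma_i(\tau_k)|=\tfrac12l_i(\tau_k)+O(\eta).$$

Passing to the limit in a Riemann sum gives

$$\liminf_{\eta\downarrow0}\,2\eta\,V_2(\gamma_i)^2\ge\frac1{2\pi}\int_0^1l_i^2\dot\phi_i\,d\tau=\frac1\pi\int_0^1l_i\dot s_i\,d\tau.$$

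By periodicity, $\sum_{i=1}^ml_i\dot s_i=\int_0^1\partial_\tau\psi\,db$. Consequently,

$$\liminf_{\eta\downarrow0}Q(\psi^\eta)\ge Q(\psi)+\frac1\pi\int_0^1\big(\psi(b,1)-\psi(b,0)\big)\,db.\tag{4.2}$$

Start from $\psi_0(b,\tau):=\tau+\max_i\{ib-i^2/2\}$, which is admissible and satisfies $|\psi_0-b^2/2|\le1$. As long as $\sup|\psi-\psi_0|<1/4$, the integral in (4.2) exceeds $1/2$. A sufficiently small $\eta$ then increases $Q$ by at least $1/7$ and preserves this strict bound. Finitely many repetitions give the result. □

The next lemma turns the average $Q$ into a lower bound in each direction of a sector.

**Lemma 4.3** *For all $M,\rho>0$ there are $N\in\mathbb N$ and an $18$-Lipschitz convex function $F\in C^\infty(\mathbb R^2)$ with the following property. For every $\theta\in[-1,1]$, the gradient $\nabla F$ has a chain of at most $N$ terms on $\{t(1,\theta):t>0\}\cap\mathrm B_\rho$ whose squared increments have sum larger than $M$.*

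*Proof* Take $\psi$ from Lemma 4.2 and put $\omega:=\psi-b^2/2$. Given times $\tau_1<\dots<\tau_K$ and $\theta_i<\theta<\theta_{i+1}$, let $q(\theta)$ be the squared $2$-variation of the finite sequence $(\beta_i(\tau_k))_k$. Put $q(\theta_i):=0$. Then $q$ is a $1$-periodic step function, and we can choose the times so that $\int_0^1q>M$. For a large integer $L$ and $J:=L^2$, we have

$$\frac1J\sum_{j=0}^{J-1}q\Big(L\theta-\frac jJ\Big)>M\qquad\text{for every }\theta\in\mathbb R.\tag{4.3}$$

For $0\le j<J$ and $1\le k\le K$ define

$$\Psi_{j,k}(b):=\frac{b^2}2+\frac1J\Big(4j+\omega\Big(Lb-\frac jJ,\tau_k\Big)\Big).$$

In the variable $B=Lb-j/J$,

$$\theta b-\Psi_{j,k}(b)=\frac1J\Big(\Big(L\theta-\frac jJ\Big)B-\psi(B,\tau_k)\Big)+\text{a term independent of }b.$$

So $\Psi_{j,k}$ is convex and piecewise affine. If $\theta_i<L\theta-j/J<\theta_{i+1}$, the unique maximizer of $\theta b-\Psi_{j,k}(b)$ is

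$$b_{j,k}(\theta)=\frac1L\Big(\beta_i(\tau_k)+\frac jJ\Big).\tag{4.4}$$

Since $|\Psi_{j,k}-b^2/2|\le4$, every maximizer lies within distance $4$ of $\theta$. For $|\theta|\le1$ it therefore lies in $[-5,5]$.

List these functions lexicographically as $\Psi_1,\dots,\Psi_N$. The function $\omega$ is periodic in $b$, strictly increasing in $\tau$, and satisfies $|\omega|<2$. Hence there is $\delta>0$ with $\Psi_{r+1}\ge\Psi_r+\delta$ for all $r$. Choose $\kappa\in(0,1)$ with $\delta(\kappa^{-1}-1)>16$, and put

$$\sigma_r(x):=\max_{|b|\le5}\{bx_2-\Psi_r(b)x_1\},\qquad F:=\max_{1\le r\le N}\Big\{\sigma_r-\frac\delta2\kappa^r\Big\}.$$

These functions are convex, polyhedral and $18$-Lipschitz. At $x=\kappa^r(1,\theta)$ we have

$$\sigma_{r'}(x)\le\sigma_r(x)-\delta\kappa^r\quad(r'>r),\qquad\sigma_{r'}(x)\le\sigma_r(x)+8\kappa^r\quad(r'<r).$$

By the choice of $\kappa$, only the $r$th term is active in $F$ at this point. Suppose that $|\theta|\le1$, that $r$ corresponds to $(j,k)$, and that (4.4) applies. Then $F$ is affine near $x$, with $\partial_2F(x)=b_{j,k}(\theta)$.

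For each $j$ to which (4.4) applies, select the indices $k$ that realize $q(L\theta-j/J)$, and concatenate these selections. By (4.3) and (4.4), we obtain a chain of $\nabla F$ whose squared increments have sum larger than $M$.

Since $F$ is affine near the points of this chain, the same indices work for all nearby $\theta$ and all sufficiently fine mollifications of $F$. By compactness of $[-1,1]$, a single mollification works for every $\theta$. Finally, replacing $F$ by $\lambda F(\cdot/\lambda)$ with $\lambda>0$ small moves the chains into $\mathrm B_\rho$. □

**Theorem 4.2** *There is a Lipschitz convex function $f\in C^1(\mathbb R^2)$ whose gradient has infinite $2$-variation on every nondegenerate segment issuing from the origin.*

*Proof* We choose numbers $\lambda_j$, integers $N_j$ and functions $F_j$ inductively. Put

$$\lambda_j:=2^{-j}\big/\max\{1,\sqrt{N_1},\dots,\sqrt{N_{j-1}}\},$$

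and let $C_j$ be a Lipschitz constant of $\sum_{i<j}\lambda_i\nabla F_i$ on $\mathrm B_1$. Apply Lemma 4.3 with $\rho=1/j$ and $M=\lambda_j^{-2}(j+C_j+36)^2$. Let $N_j$ be the resulting integer, and let $F_j$ be the resulting function rotated by the angle $j\pi/2$ and normalized by $F_j(0)=0$.

The function $f:=\sum_j\lambda_jF_j$ is convex, Lipschitz and $C^1$. Take a ray in the sector associated with $F_j$, and consider the $\ell^2$ norm of the increments at the points of the corresponding chain.

- For $\lambda_j\nabla F_j$ it exceeds $j+C_j+36$.
- For $\sum_{i<j}\lambda_i\nabla F_i$ it is at most $C_j$.
- For $\sum_{i>j}\lambda_i\nabla F_i$, which is bounded by $18/\sqrt{N_j}$, it is at most $36$.

So $\nabla f$ has $2$-variation at least $j$ on the part of this ray inside $\mathrm B_{1/j}$. Every ray from the origin belongs to the $j$th sector for infinitely many $j$. □

*Remark 4.1* Theorem 4.2 excludes $p=2$ from Theorem 3.1. By (3.2), it also excludes any bound $O(\varepsilon^{-q})$ with $q<2$ in (1.2). The function $f(x_1,x_2)$ on $\mathbb R^n$ shows that Theorem 3.3(i) cannot be extended to $p=2$ in any dimension. Theorem 4.1 shows that the dimension bound in Theorem 3.3(ii) is optimal. We do not know whether, for $n\ge3$, the set $E_v$ has zero $(n-2)$-dimensional Hausdorff measure for almost every $v$.

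Our last example shows that norm convergence along rays can fail in all directions in infinite dimensions, even at a single point.

*Example 4.1* Let $(e_k)$ be the canonical basis of $\ell^2$, let $(w_k)$ be dense in the unit sphere, and consider the Lipschitz convex function

$$f(x):=\sup_{k\ge1}\Big\{|x_k|+\frac{\langle w_k,x\rangle}k-\frac1{k^2}\Big\}.$$

For $x\ne0$, the terms tend to $0$ and some of them are positive. So the supremum is attained at some index $k=k(x)$, and $\pm e_k+w_k/k\in\partial f(x)$ for a suitable sign. Each fixed term is negative near the origin, so $k(x)\to\infty$ as $x\to0$. This selection of $\partial f$ therefore fails to converge in norm along every ray ending at the origin.
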